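# Robust Cutset Inequalities: Projection, Lifting, and Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inequalities based on network cuts strengthen integer programs for network design under uncertain demand. For the Γ-robust model with static routing, Koster, Kutschka, and Raack proved a lifting theorem. A facet of the projected cutset polyhedron, written in the summed capacity and dual variables, lifts to the cutset polyhedron if some feasible point on it has spare capacity on two cut edges, or on the only cut edge. We give a short proof that needs neither a dimension formula nor a comparison of coefficients.

The same principle carries the facets to the whole network when both shores of the cut are connected. We also reprove the complete description of the projection for a single-edge cut. All proofs are self-contained. Finally, we show that the envelope inequalities in this description never lift to facets, and that one rounding inequality needs an additional hypothesis. This corrects three corollaries of the original report.

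## 1 Introduction

The links of a network must be dimensioned before the traffic is known. In the model of Bertsimas and Sim [5], each demand has a nominal value and a peak value, and the design must cope with any Γ simultaneous peaks. With static routing, duality turns this requirement into a compact mixed-integer program with capacity variables $x$, flow variables $y$, and dual variables $\pi$ and $p$.

Network cuts are a classical source of facets for deterministic network design, see [3, 8]. Agarwal [1] and Raack et al. [12] transfer facets from a contracted network to the original one under connectivity assumptions. Altın et al. [2] study projections of the robust problem under hose uncertainty. Mattia and Poss [9] treat robust cutset inequalities in the space of the capacities for several routing schemes.

The compact Γ-robust formulation was analyzed by Koster, Kutschka, and Raack [6], see also the theses [7, 11]. They describe a planar set completely and lift its facets in four stages to the network design polyhedron. Their main theorem, [6, Theorem 3.14], is the stage that restores the variables $y$ and $p$. Statement numbers, comparisons, and corrections below refer to the report of August 2011. We have not checked them against the journal version or the theses.

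**Contributions of this paper** We prove the lifting theorem as Theorem 3.4, under the standing assumptions of [6] and without its non-triviality hypothesis. The original proof relies on the dimension of the cutset polyhedron. It takes an unknown facet, normalizes it by the flow equations, and eliminates its coefficients in two cases. Here it suffices to check that two kinds of moves stay on the face, and the rank–nullity theorem does the rest.

The surrounding theory shortens as well. The passage to the whole network, which is only sketched in [6], follows from the same use of rank–nullity. One convex function links the cut to the plane, so that the intermediate polyhedron of [6] and the lemmas on planar facets are not needed. Neither is mixed integer rounding theory or an external convex hull theorem. The same function shows that [6, Corollaries 3.18 and 3.19] are false and that [6, Corollary 3.17] needs one more assumption.

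Several ingredients are borrowed. The two moves, the exchange of cut edges, and the proportional splitting of a solution all occur in [6]. The convex function is the dual objective of [5]. Describing a planar mixed-integer set one unit interval at a time follows [6] and Miller and Wolsey [10]. Counting dimensions under projection is standard, see Balas and Oosten [4]. Our contribution is the shorter route through these ingredients, together with the corrections.

**Outline** Section 2 states the model. Section 3 treats the cutset polyhedron, its planar image, and lifting. The proof of the main theorem uses only the definitions and Lemma 3.3. Section 4 concludes.

## 2 Formulation for Robust Network Design

Let $G=(V,E)$ be a connected undirected graph, possibly with parallel edges. Each edge $e$ gives two opposite arcs $e^+$ and $e^-$. Each commodity $k\in K$ has a source $s^k$, a target $t^k$, a nominal demand $\bar d^k\ge0$, and a deviation $\hat d^k\ge0$. Write $y^k_e:=y^k_{e^+}+y^k_{e^-}$, and $v(I):=\sum_{e\in I}v_e$ for a vector $v$. The constraints of the compact model [6, (10)] are

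$$y^k\text{ is a unit flow from }s^k\text{ to }t^k\qquad\forall k\in K,\tag{1a}$$

$$\Gamma\pi_e+\sum_{k\in K}\bar d^ky^k_e+\sum_{k\in K}p^k_e\le x_e\qquad\forall e\in E,\tag{1b}$$

$$\hat d^ky^k_e\le\pi_e+p^k_e\qquad\forall e\in E,\ k\in K,\tag{1c}$$

$$x,y,\pi,p\ge0,\qquad x\in\mathbb Z^E.\tag{1d}$$

If $s^k=t^k$, then (1a) asks for a circulation. A point is *feasible* if it satisfies (1), including integrality. We write $P_\Gamma$ for the convex hull of the feasible points. Every face of $P_\Gamma$ is the convex hull of the feasible points it contains. An edge is *slack* at a point if its capacity constraint (1b) is strict there.

## 3 Valid Inequalities

### 3.1 The Cutset Polyhedron

Fix a nonempty proper subset $S\subset V$. Let $\delta$ be the set of edges between the *shores* $S$ and $V\setminus S$, and let $Q$ be the set of commodities with one end in each shore. We orient the commodities in $Q$ and the arcs $e^+$, $e\in\delta$, away from $S$. As in [6], we assume throughout that Γ is an integer and that

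$$1\le\Gamma\le|Q|,\qquad \bar d_S:=\sum_{k\in Q}\bar d^k>0.$$

Contracting both shores gives the *two-node model*. It is (1) on the edge set $\delta$, where (1a) reads

$$\sum_{e\in\delta}\big(y^k_{e^+}-y^k_{e^-}\big)=\begin{cases}1&k\in Q,\\0&k\in K\setminus Q.\end{cases}\tag{2}$$

The convex hull of its feasible points is the *cutset polyhedron* $P_\Gamma(S)$. The projection of $P_\Gamma(S)$ onto $(x,\pi)$ is denoted by $R_\Gamma(S)$. Summing flow conservation over $S$ shows that every feasible point for $G$ restricts to a feasible point of the two-node model.

For $i\in J:=\{-\Gamma,\dots,|Q|-\Gamma\}$, let $d_i$ be $\bar d_S$ plus the sum of the $\Gamma+i$ largest deviations in $Q$. For $t\ge0$ define

$$f(t):=\bar d_S+\Gamma t+\sum_{k\in Q}\max(0,\hat d^k-t)=\max_{i\in J}\,(d_i-it).\tag{3}$$

The two expressions agree because a sum of positive parts is the largest sum over a subset. The value $D:=f(0)=d_{|Q|-\Gamma}$ is the total peak demand across the cut. The minimum of $f$ is $d_0>0$, and it is attained at the Γ-th largest deviation $t^*$. Let

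$$Y:=\{(n,t)\in\mathbb Z\times\mathbb R_+ : n\ge f(t)\},\qquad X_\Gamma:=\operatorname{conv}Y.$$

**Lemma 3.1.** *The following hold in the two-node model.*

*(a) For every feasible point, $(n,t):=(x(\delta),\pi(\delta))$ lies in $Y$. If some edge is slack, then $n>f(t)$.*

*(b) Let $(n,t)\in Y$ and $x\in\mathbb Z_+^\delta$ with $x(\delta)=n$. There is a feasible point with capacities $x$ and with $\pi=tx/n$. If $n>f(t)$, then every edge with $x_e>0$ is slack at this point.*

*Proof.* (a) For $k\in Q$, equation (2) gives $y^k(\delta)\ge1$, so $p^k(\delta)\ge\max(0,\hat d^k-t)$ by (1c). Hence the left-hand sides of (1b) add up to at least $f(t)$.

(b) Put $\lambda_e:=x_e/n$ and $\pi_e:=\lambda_et$. For $k\in Q$ put $y^k_{e^+}:=\lambda_e$ and $p^k_e:=\lambda_e\max(0,\hat d^k-t)$. Set all other variables to zero. Then (2) and (1c) hold, and (1b) reads $\lambda_ef(t)\le\lambda_en$. □

### 3.2 Cutset and Envelope Inequalities

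We read an inequality in $(n,t)$ as one for the network by substituting $n=x(\delta)$ and $t=\pi(\delta)$. By Lemma 3.1(a), an inequality valid for $Y$ is valid for $P_\Gamma(S)$ and $P_\Gamma$.

Let $r(b):=b-\lceil b\rceil+1$ and $r_i:=r(d_i)$. For $i<j$ let $b_{ij}:=(jd_i-id_j)/(j-i)$ and $r_{ij}:=(j-i)\,r(b_{ij})$. The inequalities of [6], with indices in $J$, are

$$n+it\ge d_i,\tag{4}$$

$$n\ge\lceil d_0\rceil,\tag{5}$$

$$r_in+it\ge r_i\lceil d_i\rceil\qquad(i>0),\tag{6}$$

$$(i+r_{ij})\,n+ijt\ge r_{ij}\lceil b_{ij}\rceil+id_j\qquad(0<i<j),\tag{7}$$

$$(-j+r_{ij})\,n-ijt\ge r_{ij}\lceil b_{ij}\rceil-jd_i\qquad(i<j<0).\tag{8}$$

They are called the base, cutset, mixed integer rounding (MIR), lower envelope, and upper envelope inequalities, respectively.

**Proposition 3.2** (cf. [6, Corollary 3.10 and Lemma 3.11])**.** *The set $X_\Gamma$ is described by (4)–(8) and $t\ge0$. If $|\delta|=1$, then $X_\Gamma=R_\Gamma(S)$.*

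*Proof.* The second claim is immediate from Lemma 3.1. For the first, let $\ell_i(n):=(d_i-n)/i$ for $i\ne0$. Let $L$ be the maximum of $0$ and the $\ell_i$ with $i>0$, and let $U$ be the minimum of the $\ell_i$ with $i<0$. By (3), $Y$ is the union of the nonempty segments $\{n\}\times[L(n),U(n)]$ over the integers $n\ge\lceil d_0\rceil$.

For $a\in\mathbb Z$, the *chord* of a function over $[a,a+1]$ is the affine function that agrees with it at $a$ and $a+1$. At every integer, a convex function is at least its chord and a concave function is at most its chord.

With $\sigma_i:=n+it-d_i$, inequalities (6), (7), and (8) become

$$it\ge r_i(\lceil d_i\rceil-n),\qquad i\sigma_j\ge r_{ij}(\lceil b_{ij}\rceil-n),\qquad -j\sigma_i\ge r_{ij}(\lceil b_{ij}\rceil-n).$$

The first two bound $t$ from below by a chord of $\max(\ell_i,0)$ and of $\max(\ell_i,\ell_j)$. The third bounds $t$ from above by a chord of $\min(\ell_i,\ell_j)$. Each chord is taken over $[\lceil b\rceil-1,\lceil b\rceil]$, where $b=d_i$ or $b=b_{ij}$ is the abscissa at which the two lines cross. To check this, insert the two endpoints and use $i\sigma_j-j\sigma_i=(j-i)(b_{ij}-n)$. Hence all listed inequalities are valid.

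Conversely, let $(n,t)\in\mathbb R^2$ satisfy the list and put $a:=\lfloor n\rfloor\ge\lceil d_0\rceil$. If one of the lines defining $L$ attains $L$ at both $a$ and $a+1$, then this line is the chord of $L$ over $[a,a+1]$. Otherwise, lines attaining $L$ at the two ends cross strictly between them, and the chord of $L$ is the chord of their maximum. In both cases the list bounds $t$ from below by this chord. In the same way it bounds $t$ from above by the chord of $U$. So $(n,t)$ lies in the convex hull of the segments of $Y$ at $a$ and $a+1$. □

### 3.3 Lifting

A *direction* of a convex set is a linear combination of differences of its points. The directions form a vector space whose dimension is that of the set.

**Lemma 3.3.** *Let $P$ be convex and let $\varphi$ be a coordinate projection. Suppose that an inequality defines a facet of $\varphi(P)$, and let $F$ be the face that it defines on $P$. If every direction of $P$ in $\ker\varphi$ is a direction of $F$, then $F$ is a facet of $P$.*

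*Proof.* The map $\varphi$ has the same kernel on the directions of $P$ as on those of $F$. By rank–nullity, $\dim P-\dim F=\dim\varphi(P)-\dim\varphi(F)=1$. □

We now prove the main theorem.

**Theorem 3.4** (cf. [6, Theorem 3.14])**.** *Let*

$$\alpha x(\delta)+\beta\pi(\delta)\ge\gamma\tag{9}$$

*define a facet of $R_\Gamma(S)$, and let $F$ be the face that it defines on $P_\Gamma(S)$. If $F$ contains a feasible point with at least $\min(2,|\delta|)$ slack edges, then $F$ is a facet of $P_\Gamma(S)$.*

*Proof.* For $k\in K$ and $e,e'\in\delta$, possibly equal, consider two *moves*:

- raise $p^k_e$ by one;
- send one unit of commodity $k$ along $e^+$ and back along $e'^-$, adding $\hat d^k$ to $p^k_e$ and then $\hat d^k$ to $p^k_{e'}$.

The moves span all vectors with $x=\pi=0$ and $\sum_ey^k_{e^+}=\sum_ey^k_{e^-}$ for every $k$. By (2), these include all directions of $P_\Gamma(S)$ with $x=\pi=0$.

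Adding a positive multiple of a move $w$ to a feasible point can violate only the capacity constraints of the one or two edges that $w$ uses. The model and (9) are invariant under permutations of $\delta$, so $F$ contains a feasible point $z$ at which these edges are slack. Then $z+\varepsilon w\in F$ for small $\varepsilon>0$. Thus every move is a direction of $F$, and Lemma 3.3 applies. □

The step to the whole network is a second application of Lemma 3.3. Its deterministic counterpart is due to Raack et al. [12].

**Lemma 3.5** (cf. [6, Lemma 3.15])**.** *If both shores induce connected subgraphs, then every facet-defining inequality of $P_\Gamma(S)$ defines a facet of $P_\Gamma$.*

*Proof.* Call the edges outside $\delta$ *inner*, and let $\varphi$ delete their variables. Take a feasible point of the two-node model. By (2), the imbalances that a commodity leaves at the nodes of $G$ sum to zero on each shore. They can therefore be removed by flows inside the connected shores. Add one more unit of every commodity on both arcs of each inner edge. Then choose $\pi$, $p$, and finally $x$ large on the inner edges. This gives a feasible extension at which all inequalities of inner edges, including non-negativity, are strict. In particular $\varphi(P_\Gamma)=P_\Gamma(S)$.

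Let $F$ be the face of $P_\Gamma$ defined by the inequality, and let $z\in F$ be such an extension of a feasible point on the given facet. A direction of $P_\Gamma$ in $\ker\varphi$ is supported on the inner edges and preserves (1a). Its $x$-part is a direction of $F$, because a unit of capacity can be added to $z$ on any inner edge. The remaining part is a direction of $F$, because a small multiple of it can be added to $z$. Lemma 3.3 applies. □

**Corollary 3.6** (cf. [6, Corollaries 3.16 and 3.17])**.** *The following inequalities define facets of $P_\Gamma(S)$, and also of $P_\Gamma$ if both shores are connected:*

*(a) the cutset inequality (5), if $d_0\notin\mathbb Z$ and either $|\delta|=1$ or $d_0>1$;*

*(b) the MIR inequality (6), if $D\notin\mathbb Z$, $\lceil D\rceil>\lceil d_0\rceil$, and $i$ maximizes $r_i/i$ among the positive indices with $\lceil d_i\rceil=\lceil D\rceil$.*

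*Proof.* Each inequality is tight at two linearly independent points of $Y$. For (a), take $(\lceil d_0\rceil,t^*)$ and $(\lceil d_0\rceil,t^*+\varepsilon)$ with small $\varepsilon>0$. For (b), take $(\lceil D\rceil,0)$ and $(\lceil D\rceil-1,r_i/i)$, noting that $r_i/i=L(\lceil D\rceil-1)$.

By Lemma 3.1(b), either point can be placed on any single edge. This gives $2|\delta|$ linearly independent tight points of $R_\Gamma(S)\subseteq\mathbb R^{2|\delta|}$. Adding capacity gives a point that is not tight, so we have a facet of $R_\Gamma(S)$.

In both cases the first point satisfies $n>f(t)$ and $n\ge\min(2,|\delta|)$. Lemma 3.1(b) spreads it over $\min(2,|\delta|)$ slack edges. Now apply Theorem 3.4 and Lemma 3.5. □

**Remark 3.7.** The point in Theorem 3.4 has integral capacities, which is also what "feasible" means in [6]. This cannot be relaxed. Let $|\delta|\ge2$ and $d_0<1$. By the last proof, $x(\delta)\ge1$ defines a facet of $R_\Gamma(S)$, and averaging single-edge solutions gives a fractional point on its face with two slack edges. But for $k\in Q$ with $\bar d^k>0$, the face satisfies $x_e=y^k_{e^+}-y^k_{e^-}$ for all $e\in\delta$. Since each $x_e$ can be raised on its own in $P_\Gamma(S)$, the face has codimension at least $|\delta|$.

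### 3.4 Limits of Lifting

Corollaries 3.18 and 3.19 of [6] assert that certain envelope inequalities also define facets of $P_\Gamma$. Corollary 3.17 there is our Corollary 3.6(b), with the weaker assumption $r_i<1$ in place of $D\notin\mathbb Z$. We show that none of these additional cases gives a facet.

**Proposition 3.8.** *If (9) defines a facet of $P_\Gamma(S)$ or of $P_\Gamma$, then it is tight at a point of $Y$ with $n>f(t)$. Consequently, (4), (7), and (8) never define facets of these polyhedra. Neither does (6) when $\lceil d_i\rceil=D\in\mathbb Z$.*

*Proof.* Suppose that there is no such point, and fix $e\in\delta$. By Lemma 3.1(a), the facet lies in the proper face defined by the capacity constraint of $e$, and hence equals that face. Every feasible point can be moved into that face by raising one variable $p^k_e$, which leaves $x$ and $\pi$ unchanged. So (9) is tight at every feasible point, a contradiction.

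Now let $(n,t)\in Y$ satisfy (7) with equality. Then $t$ is the value of a chord of $\max(\ell_i,\ell_j)$ at the integer $n$, so $t\le\max(\ell_i(n),\ell_j(n))\le t$. Hence a base inequality is tight, which means $n=f(t)$. The argument for (8) is symmetric, and the claim for (4) is immediate. For (6), the same reasoning gives $t=\ell_i(n)$ or $t=0$. In the latter case $n=\lceil d_i\rceil=D=f(0)$. □

**Example 3.9.** The excluded cases do occur. Take a cut with connected shores and the data of [6, Figure 2]:

$$\Gamma=3,\qquad\bar d_S=\tfrac95,\qquad\hat d=\big(\tfrac{11}5,\tfrac85,\tfrac65,\tfrac65,\tfrac35,\tfrac15\big).$$

The inequalities $3n-5t\ge14$ and $7n+10t\ge59$ satisfy the hypotheses of [6, Corollaries 3.18 and 3.19], respectively, with $a=7$. Within $Y$, the first is tight only at $(7,\frac75)$ and $(8,2)$, and the second only at $(7,1)$ and $(8,\frac3{10})$. All four points have $n=f(t)$, so neither inequality defines a facet of $P_\Gamma$. The argument in [6] assumes that a point with spare capacity is a convex combination of lifts of the two endpoints. This is impossible, since no such lift has a slack cut edge.

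For [6, Corollary 3.17], take $\Gamma=1$, $\bar d_S=\frac34$, and $\hat d=(1,1,\frac14)$. Then $\lceil d_0\rceil=2$ and $D=3$, and the maximizing index is $i=1$ with $r_1=\frac34<1$. The resulting inequality $3n+4t\ge9$ does not define a facet of $P_\Gamma$, by Proposition 3.8.

## 4 Concluding Remarks

The lifting theorem of Koster, Kutschka, and Raack rests on one observation: the directions lost in the projection are spanned by moves on at most two edges, and spare capacity on those edges keeps each move on the face. When the shores are connected, spare capacity on the inner edges plays the same role for the whole network.

Spare capacity on the cut is also necessary for an inequality of the form (9) to lift. The envelope inequalities are valid and take part in the description of the single-edge projection, but the feasible points at which they are tight use the cut to full capacity. They therefore do not define facets of the compact formulation.

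## References

[1] Y. K. Agarwal. k-Partition-based facets of the network design problem. *Networks*, 47(3):123–139, 2006.

[2] A. Altın, H. Yaman, and M. Ç. Pınar. The robust network loading problem under hose demand uncertainty: formulation, polyhedral analysis, and computations. *INFORMS Journal on Computing*, 23(1):75–89, 2011.

[3] A. Atamtürk. On capacitated network design cut-set polyhedra. *Mathematical Programming*, 92:425–437, 2002.

[4] E. Balas and M. Oosten. On the dimension of projected polyhedra. *Discrete Applied Mathematics*, 87:1–9, 1998.

[5] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52(1):35–53, 2004.

[6] A. M. C. A. Koster, M. Kutschka, and C. Raack. Robust network design: formulations, valid inequalities, and computations. ZIB Report 11-34, Zuse Institute Berlin, August 2011. Journal version: *Networks*, 61(2):128–149, 2013.

[7] M. Kutschka. *Robustness Concepts for Knapsack and Network Design Problems under Data Uncertainty*. Dissertation, Cuvillier Verlag, Göttingen, 2013.

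[8] T. L. Magnanti and P. Mirchandani. Shortest paths, single origin-destination network design, and associated polyhedra. *Networks*, 23:103–121, 1993.

[9] S. Mattia and M. Poss. A comparison of different routing schemes for the robust network loading problem: polyhedral results and computation. *Computational Optimization and Applications*, 69(3):753–800, 2018.

[10] A. J. Miller and L. A. Wolsey. Tight formulations for some simple mixed integer programs and convex objective integer programs. *Mathematical Programming*, 98:73–88, 2003.

[11] C. Raack. *Capacitated Network Design: Multi-Commodity Flow Formulations, Cutting Planes, and Demand Uncertainty*. Dissertation, Technische Universität Berlin, 2012.

[12] C. Raack, A. M. C. A. Koster, S. Orlowski, and R. Wessäly. On cut-based inequalities for capacitated network design polyhedra. *Networks*, 57(2):141–156, 2011.
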